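\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\QAP}{\textbf{QAP}}
\newcommand{\DNN}{\textbf{DNN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{The Size of Branch-and-Bound Trees with\\ Doubly Nonnegative Bounds for Random \QAP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
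\maketitle
\tableofcontents

\begin{abstract}
We determine how many nodes branch-and-bound needs on a random quadratic assignment problem, \QAP, when it uses the doubly nonnegative, \DNN, relaxation. With high probability, the smallest proof of optimality has $n!/(\log n)^{\Theta(n)}$ nodes. For $0<\beta\le 1/2$, the smallest proof of a relative gap $n^{-\beta}$ has $(n!)^{2\beta+o(1)}$ nodes. The lower bounds allow arbitrary linear branching on the assignment variables, chosen with full knowledge of the data. Replacing the \DNN{} relaxation at every node by level $n^{o(1)}$ of the Lasserre hierarchy does not change the exponent of $n!$.
\end{abstract}

\section{Introduction}

We study branch-and-bound for the quadratic assignment problem, \QAP, with semidefinite lower bounds. We show that on random instances it is little better than complete enumeration, whatever linear branching rule is used. We also find the trade-off between the number of nodes and the accuracy that they certify.

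In the \QAP{} one places $n$ facilities at $n$ locations so that the sum of flow times distance is smallest. The leading exact methods rest on the doubly nonnegative, \DNN, relaxation. Its facially reduced form goes back to Zhao et al.~\cite{ZKRW}. It became practical through the splitting methods of Oliveira et al.~\cite{OWX} and of Graham, Hu, Im, Li and Wolkowicz~\cite{GHILW}. Two recent solvers~\cite{BG,HNT} combine it with cutting planes and branching, and~\cite{BG} solves structured instances with up to $60$ facilities.

Taillard's instances tai$n$a, whose flows and distances are independent and uniform, behave differently. In the tables of~\cite{GHILW}, the \DNN{} bound lies below the best known value by $4.5\%$ for tai20a, $9.4\%$ for tai40a and $12.2\%$ for tai60a. For the grid instance sko64 the figure is $3.0\%$. The smallest open instance of QAPLIB is tai35a, see~\cite{HNT}. One may hope that better branching, or stronger relaxations, will remove this difficulty. We prove that asymptotically they do not, even in combination.

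\subsection{Background}

Let $\Pi$ be the set of $n\times n$ permutation matrices, and let $\DD$ be its convex hull. We use the trace formulation without a linear term,
\begin{equation}\label{eq:qap}
p^*:=\min_{X\in\Pi}f(X),\qquad f(X):=\ip{A}{XBX^T}.
\end{equation}
The variable of the \DNN{} relaxation is a symmetric matrix
$Y=\left[\begin{smallmatrix}1&x^T\\ x&\overline Y\end{smallmatrix}\right]$.
Here $x$ and $\overline Y$ are indexed by the \emph{assignments} $(i,p)$ of a facility $i$ to a location $p$. In the notation of~\cite{GHILW}, the relaxation is
\begin{equation}\label{eq:dnn}
\min\ \ip{B\otimes A}{\overline Y}\quad\text{s.t.}\quad
Y=\widehat VR\widehat V^T,\ \ R\succeq0,\ \ \mathcal G_{\bar J}(Y)=u_0,\ \ 0\le Y\le1 .
\end{equation}
The columns of $\widehat V$ form a basis for the span of the vectors $(1;\operatorname{vec}X)$, $X\in\Pi$. The gangster constraint $\mathcal G_{\bar J}(Y)=u_0$ sets $Y_{00}=1$, and sets $Y_{ip,jq}=0$ when exactly one of $i=j$, $p=q$ holds. Let $X(Y)$ be the matrix with vectorization $x$. Every feasible $Y$ satisfies, see~\cite[Lemma 3.1]{ZKRW},
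\begin{equation}\label{eq:facts}
X(Y)\in\DD,\qquad \operatorname{diag}\overline Y=x,\qquad
\sum_{p,q}Y_{ip,jq}=1,\qquad \sum_{i,j}Y_{ip,jq}=1 .
\end{equation}

For random data, all permutations have asymptotically the same cost~\cite{BF}. This does not make optimality easy to prove. The closest earlier result is due to Dyer, Frieze and McDiarmid~\cite{DFM}. For independent uniform cost coefficients, they show that single assignment branching with a linear programming bound needs at least $n^{(1-o(1))n/4}$ nodes. Lower bounds for trees with general disjunctions and linear bounds are known for other problems, see e.g.,~\cite{DDM}.

Lower bounds for the Lasserre hierarchy~\cite{Las} on random problems are commonly proved by the \emph{pseudo-calibration} of Barak et al.~\cite{BHK}; see also Potechin and Rajendran~\cite{PR}. These works treat one relaxation, without branching. They prove positivity by decomposing the moment matrix into graph matrices, which relies on the symmetry of the problem. A node of a tree has no such symmetry, and it is chosen after the data are seen.

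\subsubsection{Further Notation}

We identify a permutation $\pi$ with its matrix $X$ and with its set of assignments. For a signed measure $\omega$ on $\Pi$ we write $\omega(g)=\sum_\pi\omega(\pi)g(\pi)$. The symbols $\E$ and $\Pr$ refer to the random data. We use $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and for the operator norm of a matrix or linear map. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_\infty$ is the largest modulus of an entry. Logarithms are natural. The positive constants $c,C$ may change from line to line, and depend only on the laws of the entries of $A,B$. Throughout, $n$ exceeds such a constant.

\subsection{Contributions and Outline}

Section~\ref{sec:model} gives the model and the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:frames} we reduce every node that contains many permutations to a sparse regular graph of assignments. We then find a measure on its perfect matchings that behaves like a product measure. Section~\ref{sec:pos} turns any such measure into a feasible point of the Lasserre hierarchy. The construction is pseudo-calibration, but the proof of positivity uses neither symmetry nor graph matrices. In Section~\ref{sec:bounds} we show that the resulting bound fails so rarely that it holds for all nodes at once. We also construct trees that match it.

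\section{The Branch-and-Bound Model}\label{sec:model}

\subsection{Node Relaxations}

For a set $H$ of assignments, let $\Pi(H)$ be the set of permutations contained in $H$. For $k\ge2$, let $\Omega_k(H)$ be the set of signed measures $\omega$ on $\Pi(H)$ such that
\[
\omega(1)=1,\qquad \omega(g^2)\ge0\quad\text{for all polynomials $g$ in $X$ of degree at most $k$}.
\]
Such an $\omega$ respects every polynomial equation that is valid on $\Pi(H)$. It is therefore feasible for level $k$ of the Lasserre hierarchy. It also satisfies every valid inequality that involves the locations of at most $k$ facilities, since a nonnegative function of these locations is the square of such a function. For $k\ge3$ this includes the level-2 RLT constraints and the triangle cuts of~\cite{Bri}.

Monomials are idempotent on $\Pi$. Hence the moments of $\omega$ of degree at most $k$ lie in $[0,1]$, and those of degree at most $2k$ lie in $[-1,1]$. So the vectors of these moments form a compact convex set. The moments of degree at most two give a feasible $Y$ for~\eqref{eq:dnn}.

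\begin{definition}\label{def:cert}
A \emph{node} is a nonempty closed convex set $P\subseteq\DD$. Let $H(P)$ be the union of the supports of the matrices in $P$. The bound $p_{\DNN}(P)$ is the value of~\eqref{eq:dnn} with the added constraint $X(Y)\in P$, and
\[
p_k(P):=\min\{\omega(f):\ \omega\in\Omega_k(H(P)),\ \omega(X)\in P\}.
\]
For $\tau\ge0$, let $N_k(\tau)$ be the least number of nodes that together contain $\Pi$ and that each satisfy
\[
p_k(P)\ge p^*-\tau n^{3/2}.
\]
Define $N_{\DNN}(\tau)$ in the same way from $p_{\DNN}$.
\end{definition}

We have $p_{\DNN}(P)\le p_k(P)$, and both bounds are exact when $P$ is a single permutation. Thus $N_k(\tau)\le N_{\DNN}(\tau)\le n!$.

\begin{remark}
Consider a branch-and-bound run that proves optimality within $\tau n^{3/2}$. Its nonempty leaves form a family as in Definition~\ref{def:cert}. The run may fix assignments, exclude assignments, and branch on any linear inequalities in $X$. It may also know $p^*$ from the start. An exclusion by dual fixing, as in~\cite{HNT}, counts as one more leaf. This changes the count by a factor of at most $n^2+1$.
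\end{remark}

\subsection{Main Result}

A \emph{random instance} has symmetric $A,B$ with zero diagonals and independent entries above the diagonals. The entries of $A$ have one fixed law on $[0,1]$, and those of $B$ have a possibly different one. Neither law is a point mass. Up to scaling, this includes Taillard's model.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0\le\tau\le\sqrt n$, where both may depend on $n$. With probability $1-o(1)$, a random instance satisfies
\[
\frac{n!}{\big((1+\tau)^2(k\log n)^{250}\big)^n}
\ \le\ N_k(\tau)\ \le\ N_{\DNN}(\tau)\ \le\
\frac{n!}{\Big(c\max\Big\{\frac{(1+\tau)^2}{\log^2n},\ \log^{1/3}n\Big\}\Big)^n}.
\]
\end{theorem}

\begin{cor}\label{cor:main}
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item If $k\le(\log n)^{O(1)}$, then both $N_k(0)$ and $N_{\DNN}(0)$ equal $n!/(\log n)^{\Theta(n)}$.
\item Let $k=n^{o(1)}$ and fix $0<\beta\le1/2$. With either bound, the least number of nodes that certifies a relative gap $n^{-\beta}$ is $(n!)^{2\beta+o(1)}$.
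\item Let $k\le n^{1/100}$, and allow only nodes obtained by fixing assignments. Then a proof of optimality needs at least $n!\,e^{-n}$ nodes.
\end{enumerate}
\end{cor}

\subsection{Preliminaries for the Random Data}

Subtract from each off-diagonal entry of $A,B$ its mean. By~\eqref{eq:facts} and the gangster constraint, this shifts $f$ and all of the bounds by one common number. So from now on \emph{the entries are centered and lie in $[-1,1]$}.

We use the following form of Talagrand's inequality~\cite{Tal}, \cite[Theorem 8.6]{BLM}. Let $h$ be a function of independent variables. Suppose that for all $x,x'$ we have $h(x)-h(x')\le\sum_{l:\,x_l\ne x'_l}c_l(x)$, where $c_l\ge0$ and $\sum_lc_l(x)^2\le v$. Then
\begin{equation}\label{eq:tal}
\Pr(h\le\E h-t)\le e^{-t^2/(2v)},\qquad t\ge0 .
\end{equation}
By~\eqref{eq:facts}, changing one entry and its transpose changes $p^*$, or $p_{\DNN}(P)$ for a fixed $P$, by at most $4$. So~\eqref{eq:tal} applies to $-p^*$ and to $p_{\DNN}(P)$ with $v=16n^2$.

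Let $\EE$ be the space of symmetric $n\times n$ matrices with zero diagonal, with the trace inner product. Let $a,b$ be independent standard Gaussian elements of $\EE$. Let $A^\pm,B^\pm\in\EE$ have independent uniform signs above the diagonal. Set
\[
\Gamma_0:=4n^{3/2}\sqrt{\log n}.
\]

\begin{lemma}\label{lem:data}
\begin{enumerate}
\item With probability at least $1-2n^{-2n}$,
\begin{equation}\label{eq:bilinear}
|\ip{A}{X_1BX_2^T}|\le\Gamma_0\qquad\text{for all }X_1,X_2\in\DD .
\end{equation}
\item Let $h:\EE\times\EE\to\R$ be convex and positively homogeneous in each argument separately. Then
\[
\E h(A,B)\ge c\,\E h(A^\pm,B^\pm),\qquad
\E h(a,b)\le C\log n\ \E h(A^\pm,B^\pm).
\]
\item There is a constant $c_1>0$ such that $p^*\le-c_1n^{3/2}\sqrt{\log n}$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, fix $B$ and $X_1,X_2\in\Pi$. The inner product is a linear combination of the $\binom n2$ independent entries of $A$, with coefficients in $[-2,2]$. By Hoeffding's inequality, its modulus exceeds $\Gamma_0$ with probability at most $2\exp(-\Gamma_0^2/(4n^2))=2n^{-4n}$. Sum over the pairs of permutations and take convex combinations.

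For Item 2, note that $\E h(A^\pm,B^\pm)\ge0$ by Jensen's inequality. Generate $A_{ij}$ from a uniform variable on $[0,1]$ by the quantile function. Let $A^\pm_{ij}$ record whether this variable exceeds $1/2$. Then $\E[A\mid A^\pm]$ is a positive constant times $A^\pm$, and likewise for $B$. Jensen's inequality in each argument gives the first claim. Next, $t\mapsto\E h((t_{ij}A^\pm_{ij}),b)$ is convex and even in each coordinate, for fixed $b$. So it is nondecreasing in each $|t_{ij}|$. Using this in both arguments gives
$\E h(a,b)\le\E\|a\|_\infty\,\E\|b\|_\infty\,\E h(A^\pm,B^\pm)$.

For Item 3, let $\bar f$ be the average of $f$ over $\Pi$. Ma, Naves and Sudakov~\cite{MNS} prove that the discrepancy of two independent graphs $G(n,1/2)$ has order $n^{3/2}\sqrt{\log n}$. That is, for sign matrices, $\max_\Pi|f-\bar f|$ has this order with probability $1-o(1)$. The nonnegative variables $\max(f-\bar f)$ and $\max(\bar f-f)$ have the same law, and $\E\bar f=0$. Hence $\E(-p^*)\ge cn^{3/2}\sqrt{\log n}$ for sign matrices. Now apply Item 2 and~\eqref{eq:tal} to $h=-p^*$.
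\end{proof}

\section{The Structure of Large Nodes}\label{sec:frames}

\subsection{Reduction to Frames}

There are infinitely many nodes. We first replace them by a finite family that does not depend on the data.

\begin{definition}
Let $d\ge2$ be an integer. A \emph{$d$-frame} is a set of assignments $S\cup F$ of the following form. The set $S$ assigns $n-m$ facilities to distinct locations, where $m\ge n/\log n$. The set $F$ is a $d$-regular bipartite graph on the remaining $m$ \emph{free} facilities and $m$ free locations.
\end{definition}

A $d$-frame has at most $dn$ elements, so there are at most $n^{3dn}$ of them.

\begin{lemma}\label{lem:frame}
Suppose that $|f|\le\Gamma$ on $\Pi$, where $\Gamma>0$. Let $P$ be a node with $p_k(P)>-\Gamma$ that contains at least $(e^4d)^n$ permutations. Then there is a $d$-frame $H$ such that
\[
\omega(f)>-5\Gamma\log n\qquad\text{for all }\omega\in\Omega_k(H).
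\]
\end{lemma}

\begin{proof}
The compact convex set $\{(\omega(X),\omega(f)):\omega\in\Omega_k(H(P))\}$ is disjoint from $P\times(-\infty,-\Gamma]$. Separate the two sets strictly. The coefficient of the last coordinate is nonzero, since $P$ contains a permutation. So there is a matrix $W$ with
\begin{equation}\label{eq:sep}
\omega(f)+\ip W{\omega(X)}>-\Gamma+\ip W{X'}
\qquad\text{for all }\omega\in\Omega_k(H(P)),\ X'\in P.
\end{equation}
Both $\omega(X)$ and $X'$ are doubly stochastic, so we may add constants to the rows and columns of $W$. By duality for the linear assignment problem, we may thus assume that $W\ge0$ on $H(P)$, and that $W$ vanishes on some $\pi_0\in\Pi(H(P))$. The point mass at $\pi_0$ in~\eqref{eq:sep} gives
\[
0\le\ip W{X'}<2\Gamma\qquad\text{for all }X'\in P.
\]

Call an assignment \emph{expensive} if its entry in $W$ exceeds $2\Gamma(\log n)/n$. A permutation in $P$ has at most $n/\log n$ expensive assignments. There are at most $(n^2+1)^{n/\log n}\le e^{3n}$ sets of assignments this small. Hence some family $\mathcal A$ of at least $(ed)^n$ permutations in $P$ has one common set $S_0$ of expensive assignments. Let $H_0$ be the union of the members of $\mathcal A$.

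A doubly stochastic matrix supported on $H_0$ has $W$-cost at most $2\Gamma$ on $S_0$, and at most $2\Gamma\log n$ elsewhere. By~\eqref{eq:sep}, every $\omega\in\Omega_k(H_0)$ satisfies
\[
\omega(f)>-3\Gamma-2\Gamma\log n\ge-5\Gamma\log n .
\]

It remains to find a frame inside $H_0$. Start with $S=\emptyset$. While some assignment outside $S$ lies in more than a fraction $1/d$ of the current family, add it to $S$ and discard the permutations that avoid it. At the end at least $(ed)^nd^{-n}=e^n$ permutations remain. With $m=n-|S|$ this gives $n^m\ge e^n$, i.e., $m\ge n/\log n$. On the free rows and columns, $d$ times the average of the remaining permutations has entries in $[0,1]$ and all line sums equal to $d$. By total unimodularity, its support contains a $d$-regular graph $F$.
\end{proof}

The last step is the usual passage to a spread subfamily, as in e.g.,~\cite{ALWZ}.

\subsection{A Measure with Small Overlaps}

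The uniform measure on the permutations of a frame can have long range correlations. We select a better measure by a variational principle. Inequality~\eqref{eq:ei} below is the \emph{entropic independence} of Anari et al.~\cite{AJKPV}. Its consequence~\eqref{eq:bl} is an instance of the duality in~\cite{CC}.

For a probability measure $\nu$ on $\Pi(H)$, put $\bar X=\nu(X)$ and define
\begin{equation}\label{eq:Z}
\tilde X(\pi):=X-\bar X,\qquad
Z_{ip}(\pi):=\frac{\tilde X_{ip}(\pi)}{\sqrt{1+d\bar X_{ip}}}.
\end{equation}
For a frame $H=S\cup F$, both matrices vanish outside $F$. They are bounded entrywise in modulus by $X+\bar X$, so $\|\tilde X\|,\|Z\|\le2$.

\begin{lemma}\label{lem:measure}
Let $H$ be a $d$-frame with $m$ free facilities, where $d\ge2e^5$. There is a probability measure $\nu$ on $\Pi(H)$ such that:
\begin{enumerate}
\item $\nu(\ip Z{\tilde X})\ge m/52$;
\item for $1\le t\le n/(16d)$, the function $\ip{Z(\pi)}{Z(\pi')}$ has norm at most $2\sqrt{tn/d}$ in $L^t(\nu\otimes\nu)$.
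\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu_i$ denote the law of $\pi(i)$. Sums over $i$ run over the free facilities. Choose $\nu$ to maximize
\[
\Phi(\nu):=\Ent(\nu)-\tfrac12\sum_i\Ent(\nu_i),
\]
where $\Ent$ is Shannon entropy.

The van der Waerden inequality~\cite{Ego,Fal} states that a doubly stochastic matrix of order $m$ has permanent at least $m!/m^m$. So $|\Pi(H)|\ge(d/e)^m$. The uniform measure then shows that $\Phi(\nu)\ge\frac m2\log d-m$. Subadditivity of entropy gives $\Phi(\nu)\le\frac12\sum_i\Ent(\nu_i)$. Together these yield
\[
\sum_{(i,p)\in F}\bar X_{ip}\log(d\bar X_{ip})\le2m .
\]
Each of the $dm$ terms is at least $-1/(ed)$. Hence the entries in $F$ with $\bar X_{ip}>e^5/d$ have sum at most $m/2$. Keeping only the other entries, we get
\[
\nu(\ip Z{\tilde X})=\sum_{(i,p)\in F}\frac{\bar X_{ip}(1-\bar X_{ip})}{\sqrt{1+d\bar X_{ip}}}
\ge\frac m2\cdot\frac12\cdot\frac1{13}.
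\]
This is Item 1.

By the first order optimality conditions, $-\log\nu(\pi)+\frac12\sum_i\log\nu_i(\pi(i))$ is constant on the support of $\nu$. Averaging shows that the constant is $\Phi(\nu)$. So every probability measure $\nu'$ on this support satisfies
$\Phi(\nu')=\Phi(\nu)-\KL(\nu'\|\nu)+\frac12\sum_i\KL(\nu_i'\|\nu_i)$,
where $\KL$ is relative entropy. Since $\nu$ is a maximizer,
\begin{equation}\label{eq:ei}
\KL(\nu'\|\nu)\ge\tfrac12\sum_i\KL(\nu'_i\|\nu_i).
\end{equation}
The formula $\log\nu(e^w)=\max_{\nu'}\{\nu'(w)-\KL(\nu'\|\nu)\}$ now gives, for all functions $w_i$,
\begin{equation}\label{eq:bl}
\log\nu\Big(\exp\sum_iw_i(\pi(i))\Big)\le\tfrac12\sum_i\log\nu_i(e^{2w_i}).
\end{equation}

Fix $\pi'$ and put $u_i(p)=\tilde X_{ip}(\pi')/(1+d\bar X_{ip})$. Then $|u_i|\le1$, and
\[
O(\pi):=\ip{Z(\pi)}{Z(\pi')}=\sum_i\big(u_i(\pi(i))-\nu_i(u_i)\big).
\]
Since $x/(1+dx)^2\le1/(4d)$ and $\sum_p\tilde X_{ip}^2\le2$, we have $\nu_i(u_i^2)\le1/(2d)$. Use~\eqref{eq:bl} and the inequality $e^y\le1+y+y^2$ for $|y|\le1$. This gives $\nu(e^{\theta O})\le e^{\theta^2n/d}$ for $|\theta|\le1/4$. With $\theta=\sqrt{td/n}$ we obtain
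\[
\nu(|O|^t)\le\Big(\frac t{e\theta}\Big)^t\nu(e^{\theta|O|})\le2\,(tn/d)^{t/2}.
\]
Averaging over $\pi'$ proves Item 2.
\end{proof}

\section{Feasible Points for the Hierarchy}\label{sec:pos}

In this section the data are the Gaussian matrices $a,b$. For the rest of the paper we fix
\begin{equation}\label{eq:sD}
s:=\lceil9k\log n\rceil,\qquad D:=\lceil9s\log n\rceil .
\end{equation}
Thus $\log^2n\le D\le100k\log^2n\le(k\log n)^3$.

Let $\nu$ be any probability measure on a set $\Pi(H)$. Let $Z$ be any function from $\Pi(H)$ to $n\times n$ matrices with $\|Z\|\le2$. Neither depends on $a,b$. Define the tensor $\zeta(\pi)\in\R^{n^4}$ and the quadratic form $\varphi_\pi$ by
\[
\zeta_{ij,pq}:=Z_{ip}Z_{jq},\qquad
\varphi_\pi(a,b):=\ip a{ZbZ^T}=\ip{\zeta(\pi)}{a\otimes b}.
\]
Note that $\ip{\zeta(\pi)}{\zeta(\pi')}=\ip{Z(\pi)}{Z(\pi')}^2$.

\subsection{Preliminaries for the Gaussian Expansion}

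We use standard facts on Wiener chaos, see e.g.,~\cite{Jan}. For a polynomial $\psi$ in $x=(a,b)$, the Wick polynomial $\wick\psi$ is obtained by replacing each monomial in orthonormal coordinates by the corresponding product of monic Hermite polynomials. Set
\[
\ell_j(\pi):=\wick{\varphi_\pi^{\,j}}/j! .
\]
This polynomial has degree at most $2j$ and is orthogonal to all polynomials of degree less than $2j$. The series $\sum_jz^j\ell_j(\pi)$ is the Hermite expansion of the likelihood ratio of a model in which $a$ and $b$ are correlated through $\pi$. Item 1 below is a version of the overlap formula for such ratios, cf.~\cite{KWB}.

Let $\FF$ be the space of polynomials in $(a,b)$ of degree at most $2D$, with the Gaussian inner product. For $\psi\in\FF$, the mixed derivative $\nabla_a\nabla_b\psi$ takes values in $\EE\otimes\EE\subseteq\R^{n^4}$. Put
\[
\Delta_\pi\psi:=\ip{\zeta(\pi)}{\nabla_a\nabla_b\psi}.
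\]
When a parameter $z$ is complex we complexify all spaces. The pairing $\ip\cdot\cdot$ and the transpose are then extended bilinearly.

\begin{lemma}\label{lem:wick}
\begin{enumerate}
\item For every function $u$ from $\Pi(H)$ to a Euclidean space,
\[
\E\|\nu(\ell_ju)\|^2\le\sum_{\pi,\pi'}\nu(\pi)\nu(\pi')\ip{Z(\pi)}{Z(\pi')}^{2j}\ip{u(\pi)}{u(\pi')}.
\]
\item For $\psi\in\FF$ we have $\E\|\nabla_a\nabla_b\psi\|^2\le D^2\,\E|\psi|^2$.
\item There are operators $G_\pi(z)$ on $\FF$ with $\|G_\pi(z)-I\|\le(1+4|z|)^{2D}-1$ such that
\[
\sum_{j\ge0}z^j\,\E[\psi'\,\ell_j(\pi)\,\psi]
=\ip{e^{z\Delta_\pi}\psi'}{G_\pi(z)\,e^{z\Delta_\pi}\psi}
\qquad\text{for all }\psi,\psi'\in\FF .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a tensor $\gamma$, the $L^2$ norm of $\wick{\ip\gamma{(a\otimes b)^{\otimes j}}}$ is $j!\,\|\gamma'\|$. Here $\gamma'$ is the orthogonal projection of $\gamma$ onto the tensors over $\EE$ that are symmetric in the $a$-indices and in the $b$-indices. So $\ell_j(\pi)$ is the image of $\zeta(\pi)^{\otimes j}$ under a fixed linear contraction. Hence $\E\|\nu(\ell_ju)\|^2\le\|\nu(\zeta^{\otimes j}\otimes u)\|^2$, which is Item 1.

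Let $\psi_{ij}$ be the Hermite component of $\psi$ of degree $i$ in $a$ and $j$ in $b$. Then $\E\|\nabla_a\nabla_b\psi\|^2=\sum ij\,\E|\psi_{ij}|^2$, and $ij\le D^2$. This is Item 2.

For Item 3, write $\varphi_\pi(x)=\frac12\ip x{\Sigma x}$ with $\Sigma$ symmetric. Then $\|\Sigma\|\le\|Z\|^2\le4$. Identify the chaos of order $j$ with the symmetric tensors of order $j$, and let $G_\pi(z)$ act on it as $(I+z\Sigma)^{\otimes j}$. This gives the norm bound. The generating functions $\chi_\xi(x)=\exp(\ip\xi x-\frac12\ip\xi\xi)$ satisfy
\[
\chi_\xi\chi_\eta=e^{\ip\xi\eta}\chi_{\xi+\eta},\quad
\E[\wick\psi\,\chi_\xi]=\psi(\xi),\quad
\Delta_\pi\chi_\xi=\varphi_\pi(\xi)\chi_\xi,\quad
G_\pi(z)\chi_\eta=\chi_{(I+z\Sigma)\eta}.
\]
So for $\psi'=\chi_\xi$ and $\psi=\chi_\eta$, both sides of the identity equal
\[
\exp\big(\ip\xi\eta+z\varphi_\pi(\xi)+z\varphi_\pi(\eta)+z\ip\xi{\Sigma\eta}\big).
\]
Comparing Taylor coefficients in $\xi,\eta$ gives the identity for Hermite polynomials.
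\end{proof}

\subsection{Positivity}

\begin{theorem}\label{thm:pos}
Suppose that $\ip{Z(\pi)}{Z(\pi')}$ has norm at most $r$ in $L^{8D}(\nu\otimes\nu)$, where $r\ge1$. Let
\[
\rho:=\frac1{100e^2rD},\qquad \mu(\pi):=\sum_{j=0}^D\rho^j\ell_j(\pi).
\]
There is a nonnegative measure $\lambda$ on $\Pi(H)$, of total mass $n^{-2}$ and not depending on $a,b$, with the following property. With probability at least $1-n^{-s}$,
\[
\nu(\mu g^2)+\lambda(g^2)\ge0\qquad\text{for all polynomials $g$ in $X$ of degree at most $k$}.
\]
\end{theorem}

\begin{proof}
We join a regularized moment matrix to a positive definite matrix by a path. We then show that no matrix on the path is singular, by constructing an approximate inverse. The passage from invertibility on a complex disc to a truncated Taylor series is in the spirit of Barvinok's interpolation method~\cite{Bar}.

\paragraph{Step 1: the moment matrix.}
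The polynomials of degree at most $k$ define a space of functions on $\Pi(H)$ of dimension $M\le n^{3k}$. Choose $\pi_1,\dots,\pi_M$ to maximize the modulus of the evaluation determinant of a basis. By Cramer's rule, the interpolating basis $g_1,\dots,g_M$ for these points satisfies $|g_l|\le1$. Put
\[
\mathbf g=(g_1,\dots,g_M),\qquad \varepsilon=\frac1{Mn^2},\qquad
\lambda=\varepsilon\sum_l\delta_{\pi_l},\qquad \kappa=er .
\]
For $0\le t\le s+D$, let $\HH_t=\R^M\otimes(\R^{n^4})^{\otimes t}$, and define $J_t:\HH_t\to L^2(\nu)$ by
\[
(J_t\gamma)(\pi)=\kappa^{-t}\ip\gamma{\mathbf g(\pi)\otimes\zeta(\pi)^{\otimes t}}.
\]
The operator $J_tJ_t^T$ has kernel $\kappa^{-2t}\ip{\mathbf g(\pi)}{\mathbf g(\pi')}\ip{Z(\pi)}{Z(\pi')}^{2t}$. Since $4t\le8D$, its Hilbert--Schmidt norm is at most $Me^{-2t}$. Thus $\|J_t\|\le\sqrt Me^{-t}$.

Let $\HH=\bigoplus_{t\le s}\HH_t$ and $\HH'=\bigoplus_{s<t\le s+D}\HH_t$. Let $J$ and $J'$ be the sums of the maps $J_t$ on these two spaces. Then
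\begin{equation}\label{eq:J}
\|J\|\le2\sqrt M,\qquad\|J'\|\le\sqrt Me^{-s},\qquad\dim\HH\le n^{5s}.
\end{equation}
Regard $\ell_j$ as a multiplication operator on $L^2(\nu)$. Define symmetric matrices on $\HH$ by
\[
K_0=J^TJ+\varepsilon I,\qquad K_j=J^T\ell_jJ\quad(j\ge1).
\]
Let $Q_j$ be the coefficients of the formal inverse of $\sum_jz^jK_j$, i.e.,
\begin{equation}\label{eq:rec}
Q_0=K_0^{-1},\qquad Q_j=-K_0^{-1}\sum_{i=1}^jK_iQ_{j-i}.
\end{equation}
The matrix $K_0$ is deterministic. So the entries of $K_j$ and $Q_j$ are polynomials in $(a,b)$ of degree at most $2j$.

\paragraph{Step 2: invertibility on polynomials.}
Let $\mathbf K_j$ act on $\HH\otimes\FF$ as multiplication by $K_j$, followed by orthogonal projection onto degree at most $2D$. It vanishes for $j>2D$. Put $\mathbf K(z)=\sum_jz^j\mathbf K_j$ and $z_0=1/(100\kappa D)=e\rho$. We claim that
\begin{equation}\label{eq:disc}
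\|\mathbf K(z)\|\le e^s,\qquad\|\mathbf K(z)^{-1}\|\le e^s
\qquad\text{for all complex }|z|\le z_0 .
\end{equation}
Let $\Delta$ and $G$ act on $L^2(\nu)\otimes\FF$ as $\Delta_\pi$ and $G_\pi(z)$ at each $\pi$. We keep the names $J,J'$ after tensoring with the identity of $\FF$. Item 3 of Lemma~\ref{lem:wick} gives $\|G-I\|\le1$ and
\[
\mathbf K(z)=(e^{z\Delta}J)^T\,G\,(e^{z\Delta}J)+\varepsilon I .
\]

We lift $\Delta$ to the coefficients. Define $\widehat\Delta:\HH_t\otimes\FF\to\HH_{t+1}\otimes\FF$ by
\[
\widehat\Delta(\gamma\otimes\psi)=\kappa\,\gamma\otimes\nabla_a\nabla_b\psi ,
\]
and set $\widehat\Delta=0$ for $t=s+D$. Then $J_{t+1}\widehat\Delta=\Delta J_t$ for $t<s+D$. By Item 2 of Lemma~\ref{lem:wick}, $\|\widehat\Delta\|\le\kappa D$. Each application lowers the polynomial degree by two. So a vector of $\HH\otimes\FF$ survives at most $D$ applications, and the convention at $t=s+D$ has no effect on it.

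Restrict $e^{z\widehat\Delta}$ to $\HH\otimes\FF$. Let $U$ and $U'$ be its components in $\HH\otimes\FF$ and $\HH'\otimes\FF$. Then $\|U-I\|$ and $\|U'\|$ are at most $e^{1/100}-1<1/50$, and
\[
e^{z\Delta}J=JU+J'U'=(J+R)U,\qquad R:=J'U'U^{-1},\qquad\|R\|\le\sqrt Me^{-s}.
\]
Therefore
\begin{equation}\label{eq:factor}
\mathbf K(z)=U^T\big[(J+R)^TG(J+R)+\varepsilon U^{-T}U^{-1}\big]U .
\end{equation}
Consider the bracket. The Hermitian part of $J^TGJ$ is positive semidefinite, because $J$ is real and $\|G-I\|\le1$. By~\eqref{eq:J} and~\eqref{eq:sD}, the terms that contain $R$ have total norm at most $10Me^{-s}\le\varepsilon/4$. Also $\|U^{-T}U^{-1}-I\|\le1/4$. So the Hermitian part of the bracket is at least $\frac\varepsilon2I$, and the bracket has an inverse of norm at most $2/\varepsilon$. Now~\eqref{eq:factor} gives $\|\mathbf K(z)^{-1}\|\le3Mn^2$ and $\|\mathbf K(z)\|\le20M$. This proves~\eqref{eq:disc}.

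\paragraph{Step 3: bounds for the coefficients.}
Let $\gamma\in\HH$ be a unit vector, and let $j\le D$. The $j$th Taylor coefficient of $\mathbf K(z)(\gamma\otimes1)$ is the polynomial $K_j\gamma$. The $j$th Taylor coefficient of $\mathbf K(z)^{-1}(\gamma\otimes1)$ is $Q_j\gamma$. The latter follows by induction from~\eqref{eq:rec}: each $K_iQ_{j-i}\gamma$ has degree at most $2D$, so the projection leaves it unchanged.

Apply Cauchy's estimate with~\eqref{eq:disc}, and sum over an orthonormal basis of $\HH$. We get
\[
\E\sum_{j=0}^Dz_0^{2j}\big(\|K_j\|_F^2+\|Q_j\|_F^2\big)\le2(D+1)\,n^{5s}e^{2s}\le n^{7s}.
\]
By Markov's inequality, with probability at least $1-n^{-s}$,
\begin{equation}\label{eq:coef}
\|K_j\|,\ \|Q_j\|\le n^{4s}z_0^{-j}\qquad\text{for all }j\le D .
\end{equation}

\paragraph{Step 4: continuation.}
Fix $a,b$ that satisfy~\eqref{eq:coef}. For real $0\le z\le\rho$, the terms of orders $1,\dots,D$ in the following product cancel. Hence
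\[
\Big\|\Big(\sum_{j\le D}z^jK_j\Big)\Big(\sum_{j\le D}z^jQ_j\Big)-I\Big\|
\le D^2n^{8s}e^{-D}\le D^2n^{-s}<1 .
\]
So the symmetric matrix $\sum_{j\le D}z^jK_j$ is nonsingular on $[0,\rho]$. It is positive definite at $z=0$, and thus also at $z=\rho$. This says that $J^T\mu J+\varepsilon I\succ0$.

Given $g$ of degree at most $k$, take $\gamma=(g(\pi_l))_l\in\HH_0$. Then $J\gamma=g$ and $\varepsilon\|\gamma\|^2=\lambda(g^2)$, and the result follows.
\end{proof}

\section{Bounding the Number of Nodes}\label{sec:bounds}

\subsection{Lower Bound from Frames}

Theorem~\ref{thm:pos} fails with a probability that is far too large for a union bound over frames. However, the feasible points that it produces have small centered second moments. Their cost therefore changes slowly with the data, and~\eqref{eq:tal} gives a much smaller probability.

\begin{prop}\label{prop:frame}
Let $2e^5\le d\le n/D^{50}$. With probability $1-o(1)$, inequality~\eqref{eq:bilinear} holds, and every $d$-frame $H$ has an $\omega\in\Omega_k(H)$ with
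\[
\omega(f)\le3\Gamma_0-\frac{n^{3/2}\sqrt d}{D^{14}} .
\]
\end{prop}

\begin{proof}
Fix a frame $H=S\cup F$. Take $\nu$ from Lemma~\ref{lem:measure} and $Z$ from~\eqref{eq:Z}. Then Theorem~\ref{thm:pos} applies with
\[
r=6\sqrt{Dn/d}.
\]
Define $\tilde f_{A,B}(\pi)=\ip A{\tilde XB\tilde X^T}$. The difference $f-\tilde f_{A,B}=2\ip A{XB\bar X^T}-\ip A{\bar XB\bar X^T}$ is affine in $X$. So~\eqref{eq:bilinear} implies
\begin{equation}\label{eq:affine}
\omega(f)\le3\Gamma_0+\omega(\tilde f_{A,B})\qquad\text{for all }\omega\in\Omega_k(H).
\end{equation}
Put $\Lambda=D^{10}$ and
\[
\mathcal C=\{\omega\in\Omega_k(H):\|\omega(\zeta)\|\le\Lambda r\},\qquad
h(A,B)=\max\Big\{0,\ \max_{\omega\in\mathcal C}\,-\omega(\tilde f_{A,B})\Big\}.
\]
The set $\mathcal C$ contains $\nu$ and does not depend on the data. The function $h$ is convex and positively homogeneous in each argument.

\paragraph{Step 1: sensitivity.}
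For any signed measure $\omega$ on $\Pi(H)$, let $t_{ij}=\sum_{p,q}|\omega(\tilde X_{ip}\tilde X_{jq})|$. The numbers $1+d\bar X_{ip}$ sum to $2d$ along each row and each column of $F$. By~\eqref{eq:Z} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tij}
\sum_{i,j}t_{ij}^2\le4d^2\|\omega(\zeta)\|^2 .
\end{equation}
The same bound holds for $t'_{pq}=\sum_{i,j}|\omega(\tilde X_{ip}\tilde X_{jq})|$.

Suppose that we change some entries of $A,B$ within $[-1,1]$. Then $\omega(\tilde f_{A,B})$ changes by at most $4\sum t_{ij}+4\sum t'_{pq}$, where the sums run over the changed entries above the diagonals. We apply this to a maximizer in the definition of $h$. It follows that $h$ satisfies the hypothesis of~\eqref{eq:tal} with
\[
v=(8d\Lambda r)^2 .
\]

\paragraph{Step 2: the mean for Gaussian data.}
Let $\omega_0=(1+\mu)\nu+\lambda$ and $V=\omega_0(\tilde f_{a,b})$. The polynomial $\tilde f_{a,b}(\pi)$ is orthogonal to $\ell_j(\pi)$ for $j\neq1$. Hence
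\[
\E V=\rho\sum_\pi\nu(\pi)\,\E[\varphi_\pi\tilde f_{a,b}(\pi)],\qquad
\E[\varphi_\pi\tilde f_{a,b}(\pi)]=\tr\big(P_\EE(Z\otimes Z)^TP_\EE(\tilde X\otimes\tilde X)\big),
\]
where $P_\EE$ is the orthogonal projection onto $\EE$. It differs from the projection onto all symmetric matrices by a projection of rank $n$. Since $\|Z\|,\|\tilde X\|\le2$, the trace equals
\[
\tfrac12\ip Z{\tilde X}^2+\tfrac12\tr\big((Z^T\tilde X)^2\big)+O(n)=\tfrac12\ip Z{\tilde X}^2+O(n).
\]
By Item 1 of Lemma~\ref{lem:measure} and $m\ge n/\log n$,
\begin{equation}\label{eq:EV}
\E V\ge\frac{c\,n^2}{rD\log^2n}.
\end{equation}

Item 1 of Lemma~\ref{lem:wick} gives $\E\,\nu(\ell_j)^2\le r^{2j}$ and $\E\|\nu(\ell_j\zeta)\|^2\le r^{2j+2}$. Since $\rho r<1/100$ and $\|\zeta\|\le4n$, we get
\[
\E\,\omega_0(1)^2\le9,\qquad\E\|\omega_0(\zeta)\|^2\le16r^2 .
\]
Call $(a,b)$ \emph{good} if the conclusion of Theorem~\ref{thm:pos} holds, $\omega_0(1)\le\Lambda$, and $\|\omega_0(\zeta)\|\le\Lambda r$. The complementary event $\mathcal B$ has probability at most $26/\Lambda^2$.

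For good data, $g=1$ in Theorem~\ref{thm:pos} shows that $\omega_0(1)\ge1$. So $\omega_0/\omega_0(1)\in\mathcal C$, and $h(-a,b)\ge V/\Lambda$. For all data,~\eqref{eq:tij} gives $|V|\le2d\,\|a\|_F\|b\|_\infty\|\omega_0(\zeta)\|$. H\"older's inequality with exponents $4,2,4$ yields
\[
\E\big[|V|\,\mathbf 1_{\mathcal B}\big]\le C\,d\,n\sqrt{\log n}\;r\,D^{-5}
\le\frac{C\,n^2\sqrt{\log n}}{rD^4}.
\]
This is less than half of the bound in~\eqref{eq:EV}. As $h\ge0$, and $-a$ has the law of $a$, we conclude that $\E h(a,b)\ge cn^2/(rD^{11}\log^2n)$.

\paragraph{Step 3: all frames.}
By Item 2 of Lemma~\ref{lem:data} and $\log^2n\le D$,
\[
\E h(A,B)\ge\frac{c\,n^2}{rD^{11}\log^3n}\ge2t,\qquad\text{where }\
t:=\frac{n^2}{rD^{13}}\ge\frac{n^{3/2}\sqrt d}{D^{14}} .
\]
We have $t/\sqrt v=n/(288D^{24})$. So~\eqref{eq:tal} gives
\[
\Pr\big(h(A,B)\le t\big)\le\exp(-n^2/D^{49}).
\]
The number of $d$-frames is at most $n^{3dn}\le\exp(n^2/(2D^{49}))$. Also $n^2/(2D^{49})\ge n$. Thus, with probability at least $1-e^{-n}$, we have $h(A,B)>t$ for every frame. Now use~\eqref{eq:affine} and Item 1 of Lemma~\ref{lem:data}.
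\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $d=\lceil(1+\tau)^2D^{32}\rceil$. If $d>n/D^{50}$, then $(1+\tau)^2(k\log n)^{250}\ge n$, and there is nothing to prove. Otherwise, assume the conclusion of Proposition~\ref{prop:frame}, and put $\Gamma=2\Gamma_0+\tau n^{3/2}$. Every $d$-frame $H$ then has an $\omega\in\Omega_k(H)$ with
\begin{equation}\label{eq:low}
\omega(f)\le3\Gamma_0-(1+\tau)n^{3/2}D^2<-5\Gamma\log n .
\end{equation}
A node with $p_k(P)\ge p^*-\tau n^{3/2}$ has $p_k(P)>-\Gamma$. By Lemma~\ref{lem:frame} and~\eqref{eq:low}, it contains fewer than $(e^4d)^n$ permutations. Hence $N_k(\tau)\ge n!/(e^4d)^n$, which implies the stated bound.
\end{proof}

\subsection{Upper Bound from Block Branching}

Let $1\le d\le n$, and partition the facilities into groups of sizes between $d$ and $2d$. We branch on each location in turn, by choosing the group that it serves. A leaf $P$ of this tree gives each group a set of locations of the same size. It consists of the doubly stochastic matrices supported on the resulting blocks. We call $P$ a \emph{block node}. The block nodes partition $\Pi$, and each contains at least $(d/e)^n$ permutations.

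\begin{lemma}\label{lem:block}
Every block node satisfies $\E\,p_{\DNN}(P)\ge-Cn^{3/2}\sqrt d\,\min\{d,\log n\}$.
\end{lemma}

\begin{proof}
Let $L$ be the principal submatrix of $B\otimes A$ indexed by $H(P)$. Its order is at most $2nd$. By~\eqref{eq:facts}, a feasible $\overline Y\succeq0$ with $X(Y)\in P$ has trace $n$ and vanishes outside this submatrix. So $p_{\DNN}(P)\ge-n\|L\|$. For groups $l,l'$, the corresponding block of $L$ is $B_{ll'}\otimes A_{ll'}$, where $A_{ll'},B_{ll'}$ are the corresponding blocks of $A,B$. We bound $\E\|L\|$ in two ways.

First, view a unit vector $x$ as a matrix $W$ supported on $H(P)$. Then $x^TLx=\ip A{WBW^T}$, and
$\|WBW^T\|_F\le\max_{l,l'}\|B_{ll'}\|\le2d$.
Apply Hoeffding's inequality in $A$ on a $1/4$-net of the unit sphere with at most $9^{2nd}$ points. This gives $\E\|L\|\le Cd\sqrt{nd}$.

Second, $L$ is a sum of independent centered symmetric matrices $L_{ll'}$, one for each pair $l\le l'$. For such a sum, of order at most $n^2$, \cite[Theorem I]{Tro} gives
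\[
\E\|L\|\le C\sqrt{\log n}\;\|\E L^2\|^{1/2}+C\log n\,\Big(\E\max_{l\le l'}\|L_{ll'}\|^2\Big)^{1/2}.
\]
The matrix $\E L^2$ is diagonal with entries at most $2nd$. The usual net bound gives $\E\max\|A_{ll'}\|^2\le C(d+\log n)$, and likewise for $B$. Hence $\E\|L\|\le C\sqrt{nd}\,\log n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\sigma=\tau+c_1\sqrt{\log n}$. By Item 3 of Lemma~\ref{lem:data}, with probability $1-o(1)$ every node with $p_{\DNN}(P)\ge-\sigma n^{3/2}$ meets the requirement of Definition~\ref{def:cert}. Choose
\[
d=\big\lfloor c\max\{\sigma^{2/3},\ \sigma^2/\log^2n\}\big\rfloor ,
\]
with $c$ so small that Lemma~\ref{lem:block} gives $\E\,p_{\DNN}(P)\ge-\sigma n^{3/2}/2$. Then $1\le d\le\min\{n,\sigma^2\}$. By~\eqref{eq:tal}, each block node satisfies
\[
\Pr\big(p_{\DNN}(P)<-\sigma n^{3/2}\big)\le e^{-\sigma^2n/32}\le(e/d)^n .
\]
Replace every block node for which this event occurs by its individual permutations. The expected size of the resulting family is at most $2\,n!\,(e/d)^n$. By Markov's inequality, the size is at most $n!\,(6/d)^n$ with probability $1-o(1)$. Since $\sigma\ge\max\{1+\tau,\,c_1\sqrt{\log n}\}$, this is the stated bound.
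\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Item 1 is the case $\tau=0$ of Theorem~\ref{thm:main}.

For Item 2, the optimal value before centering is $(1+o(1))\,\E A_{12}\,\E B_{12}\,n^2$, by~\eqref{eq:bilinear} and the law of large numbers. So a relative gap $n^{-\beta}$ corresponds to a value of $\tau$ between $cn^{1/2-\beta}$ and $n^{1/2-\beta}$. Apply Theorem~\ref{thm:main} at these two values, and use monotonicity in $\tau$.

For Item 3, take $\tau=0$ and $d=D^{32}$. Then $d\le n/D^{50}$. A node that only fixes assignments, and leaves $m\ge n/\log n$ facilities free, allows all the assignments of some $d$-frame. By~\eqref{eq:low} its bound is less than $p^*$. So every node in a proof of optimality has $m<n/\log n$, and contains $m!\le e^n$ permutations.
\end{proof}

\section{Conclusion}

On a random \QAP, certifying a relative gap $\eta$ with $n^{-1/2}\le\eta\le1$ takes $\eta^{-2n}$ nodes, up to a factor $(k\log n)^{O(n)}$. A fixed branching rule with the plain \DNN{} bound attains this. Some dependence on $k$ is needed. For each fixed $\eta$, already $O(\log n)$ levels of the Sherali--Adams hierarchy reach additive error $\eta n^2$ without branching~\cite{YZ}.

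Our results are asymptotic and give no numerical estimate at the sizes in QAPLIB. We have not optimized the exponent $250$. The model enforces fixed and excluded assignments in all moments, but it imposes other branching inequalities on the first moments only. It does not include branching on the lifted variable $Y$, or pruning by dominance between nodes. We leave open whether these can help on random instances.

\end{document}
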